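\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nb}{{\bm{n}}}
\newcommand{\eps}{\epsilon}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sH}{{\mathcal H}}
\newcommand{\sT}{{\mathcal T}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\sZ}{{\mathcal Z}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

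\title{\bf Class Proportion Estimation and the Limits of Consistent Multiclass Anomaly Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns multiclass anomaly rejection, in which a classifier is learned from labeled samples of several classes and from an unlabeled test sample that mixes these classes, in unknown proportions, with an unobserved one. Sanderson and Scott gave a rule that is consistent in probability under an irreducibility condition on every class. We replace their condition by a weaker one that cannot be weakened further. One rule is strongly consistent under it, and no rule is consistent once a single additional choice of class-conditional distributions is admitted. Of the observed classes, the condition asks only linear independence. We also prove that, under any assumption at all on the class-conditional distributions, a consistent rule exists if and only if the class proportions can be estimated consistently. Identifiability is not enough: with two or more observed classes, no way of breaking ties in the existing maximum-mass criterion admits a consistent rule.
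\end{abstract}

\section{Introduction}

This work asks how little must be assumed to solve two domain adaptation problems studied by \citet{sanderson14}: class proportion estimation (CPE) with an unobserved class, and multiclass anomaly rejection (MCAR). Their setting is now also called open set label shift.

We first state the problems. Let $P_1,\ldots,P_M$ be Borel distributions on $\sX=\reals^d$, and put $m:=M-1\ge1$. The learner receives independent samples
\begin{equation}
X^i_1,\ldots,X^i_{n_i}\stackrel{iid}{\sim}P_i\quad(0\le i\le m),
\qquad P_0:=\sum_{i=1}^M\pi_iP_i .
\end{equation}
There is no sample from the anomaly class $P_M$. CPE is the estimation of
\[
\pi=(\pi_1,\ldots,\pi_m)\in W:=\Big\{w\in\reals^m: w_i\ge0,\ \sum_iw_i\le1\Big\},
\]
which determines $\pi_M=1-\sum_{i\le m}\pi_i$. MCAR is the design of a rule $\fhat$ whose risk, defined by $R(f):=\sum_{i=1}^M\pi_iP_i(f\ne i)$, approaches the Bayes risk $R^*$.

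Write $\nb=(n_0,\ldots,n_m)$ and $n=\min_in_i$. A rule or estimator is \emph{consistent} if the convergence holds in probability as $n\to\infty$. It is \emph{strongly consistent} if, the samples being initial segments of infinite sequences, the convergence holds almost surely as $n\to\infty$, with no constraint on the relative sizes of the $n_i$. Rules, estimators and suprema of empirical processes are taken to be measurable.

Neither problem can be solved without an assumption on $(P_1,\ldots,P_M)$. The main theorem of \citet{sanderson14} gives a consistent rule under their condition {\bf(A)}, recalled in Sec.~\ref{sec:ident}. That condition restricts the observed classes among themselves. For example, it fails for every anomaly class if three observed classes are unit-variance Gaussians on the line.

Our contributions are as follows.
\begin{itemize}
\item We introduce a condition {\bf(C)}, implied by {\bf(A)} and by both sufficient conditions of \citet{garg22}, and give a rule that is strongly consistent under it. No strictly weaker condition admits a consistent rule (Theorem~\ref{thm:main}). A quantitative form of {\bf(C)} yields a finite-sample bound (Corollary~\ref{cor:rate}).
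\item We prove the converse of the reduction of MCAR to CPE. Under an arbitrary assumption on the class-conditional distributions, either problem has a consistent solution only if both have strongly consistent ones (Theorem~\ref{thm:equiv}).
\item We show that the existence of such a condition is not a formality. For $M\ge3$, the condition arising from the maximum-mass criterion of \citet{blanchard14} has no unimprovable weakening, and one of its weakenings identifies $\pi$ yet admits no consistent rule (Theorem~\ref{thm:ties}).
\end{itemize}
Unimprovable does not mean unique. Condition {\bf(C)} depends on a kernel, and Proposition~\ref{prop:cond} determines the part of it that does not.

Technically, our estimator subtracts the observed classes from $P_0$ so as to leave the nonnegative residual of least kernel norm. The converse reduction tests a candidate value of $\pi$ by running a given rule on simulated label shifts.

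\section{Related Work}

For $M=2$, \citet{blanchard10} showed that every $P_0$ has a canonical decomposition and estimated it consistently. \citet{scott15} obtained a rate under a support condition, using a VC class that generates the topology; our use of dyadic cubes follows that idea. \citet{ramaswamy16} treat the same binary problem with kernel embeddings.

The closest multiclass construction is due to \citet{blanchard14}; see also \citet{katz19}. Working on label noise, they remove from one distribution the largest possible total mass of several others. They estimate the weights through VC-relaxed constraints, consistently when the maximizer is unique. In our terms this is the constant kernel, and our constraints are modeled on theirs. The maximizer need not be unique, and Theorem~\ref{thm:ties} shows that this defect cannot be repaired by breaking ties.

For open set label shift itself, \citet{garg22} give two sufficient conditions for identifiability, strong positivity and separability. They also give a weak positivity condition that is necessary in their sense but not sufficient. \citet{liu25} assume a semiparametric density ratio model, and \citet{zhu23} go beyond irreducibility in the binary case using additional information. These last two approaches are of a different kind, and we do not claim that their assumptions imply {\bf(C)}.

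Minimizing a norm of the residual is distribution matching \citep{titterington83,iyer14}. \citet{dussap23} analyze it in the presence of an unobserved class. Their bound has a bias term that vanishes when the embedding of that class is orthogonal to those of the observed classes. We add the constraint that the residual be a nonnegative measure, which removes the need for orthogonality.

The risk estimate and sieve argument of Sec.~\ref{sec:rule} are those of \citet{sanderson14}. The topological arguments in Sec.~\ref{sec:general} follow \citet{lecam60} and \citet{dembo94}. We know of no earlier unimprovable condition for MCAR with $M\ge3$, and of no earlier reduction of CPE to MCAR.

\section{Mixture Proportion Estimation}

A distribution $G$ is \emph{irreducible} with respect to $H$ if $G\ge cH$ holds for no $c>0$. If $F\neq H$, subtracting from $F$ the largest possible multiple $\nu^*(F,H)$ of $H$ leaves a multiple of such a $G$ \citep{blanchard10}. We extend this decomposition to several known components.

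For $v\in\reals^m$ and $w\in W$, set
\[
S_v:=\sum_{i=1}^mv_iP_i,\qquad G_w:=P_0-S_w,\qquad K:=\{w\in W:G_w\ge0\}.
\]
The set $K$ is compact and convex, and contains $0$. For $m\ge2$ it need not have a largest element, so a criterion is needed to select one point.

\begin{defn}
A \emph{kernel} is a continuous, symmetric, positive semidefinite function $\kappa:\sX^2\to[-1,1]$. For finite signed measures put $\ip FH:=\iint\kappa\,dF\,dH$ and $\|F\|:=\ip FF^{1/2}$. The kernel is \emph{positive} if $\kappa>0$ everywhere, and \emph{definite} if $\|F\|>0$ whenever $F\ne0$.
\end{defn}

A Gaussian kernel is positive and definite \citep{sriperumbudur10}, and is our default choice. The kernel $\kappa\equiv1$ is positive but not definite. For any positive kernel, expanding the square gives
\begin{equation}
\label{eqn:mono}
\|F+H\|>\|F\|\qquad\text{whenever }F\ge0,\ H\ge0,\ H\ne0 .
\end{equation}

\begin{prop}
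\label{prop:canon}
Let $\kappa$ be positive and definite, let $P_1,\ldots,P_m$ be linearly independent, and let $P_0$ be any distribution. Then $\|G_w\|$ has a unique minimizer $w^*$ over $K$. The residual $G_{w^*}$ is zero or a multiple of a distribution that is irreducible with respect to every mixture of $P_1,\ldots,P_m$. If $m=1$, then $w^*=\nu^*(P_0,P_1)$.
\end{prop}
\begin{proof}
The function $\|G_w\|^2$ is a strictly convex quadratic. If $G_{w^*}\ge S_u$ with $u\ge0$ and $u\ne0$, then $w^*+u\in K$, and this point has a smaller objective by \eqref{eqn:mono}. The last two claims follow.
\end{proof}

\section{Class Proportion Estimation}

\subsection{Identifiability Conditions}
\label{sec:ident}

\citet{sanderson14} use the first of the following conditions, and note that the second implies it.
\begin{description}
\item[(A)] For each $i\le M$, all mixtures of $\{P_\ell:\ell\ne i\}$ are irreducible with respect to $P_i$.
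\item[(B)] No class has its support covered by the supports of the other classes.
\end{description}
Strong positivity \citep{garg22} says that each observed class charges a set that is null for all other classes. Separability says that the observed classes are linearly independent and concentrated on a $P_M$-null set. Our condition, for a fixed kernel, is the following.
\begin{description}
\item[(C)] If $v\ne0$ and $P_M+S_v\ge0$, then $\|P_M+S_v\|>\|P_M\|$.
\end{description}
In words, the anomaly class cannot be made smaller by removing some observed classes from it, even if others may be added in exchange. For $M=2$ and a positive kernel, \eqref{eqn:mono} shows that {\bf(C)} is exactly irreducibility of $P_2$ with respect to $P_1$. Two further conditions help to interpret it.
\begin{description}
\item[(D)] If $v\ne0$ and $P_M+S_v\ge0$, then $S_v$ is a nonzero nonnegative measure.
\item[(U)] If $v\ne0$ and $P_M+S_v\ge0$, then $\sum_iv_i>0$.
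\end{description}
Condition {\bf(U)} is {\bf(C)} for $\kappa\equiv1$. Under it, $\pi$ is the unique solution of the maximum-mass problem of \citet{blanchard14}. The orthogonal case of \citet{dussap23} is also an instance of {\bf(C)}, since there $\ip{P_M}{S_v}=0$ and $\|S_v\|>0$ for all $v\neq0$.

\begin{prop}
\label{prop:cond}
Each of {\bf(A)}, strong positivity and separability implies {\bf(D)}. Moreover, {\bf(D)} holds if and only if {\bf(C)} holds for every positive kernel.
\end{prop}
\begin{proof}
Let $v\neq0$ and $P_M+S_v\ge0$. If $v_i<0$, then $|v_i|P_i\le P_M+\sum_{\ell\ne i}(v_\ell)_+P_\ell$, which both {\bf(A)} and strong positivity forbid. Under separability, $S_v$ is the restriction of $P_M+S_v$ to the separating set, and it is nonzero by independence.

By \eqref{eqn:mono}, {\bf(D)} implies {\bf(C)} for positive kernels. Conversely, let $v$ violate {\bf(D)}. If $S_v=0$, it violates {\bf(C)}. Otherwise there is a continuous $h:\sX\to[0,1]$ with $\int h\,dS_v<0$, and then $\int h\,dP_M>0$. Take $\kappa(x,y)=(1-\eta)h(x)h(y)+\eta e^{-|x-y|^2}$ with $\eta>0$ so small that $\ip{P_M}{S_v}<0$. Then $sv$ violates {\bf(C)} for small $s>0$.
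\end{proof}

Condition {\bf(D)} is already weaker than the three conditions that imply it. Let $P_i=N(\mu_i,I)$, with densities $p_i$ and distinct means, and let $\mu_M$ lie outside the affine hull of $\mu_1,\ldots,\mu_m$. Choose $u$ with $u\cdot\mu_1=\cdots=u\cdot\mu_m>u\cdot\mu_M$. Along any ray $x+su$, $s\to\infty$, the ratios $p_i/p_1$ are constant for $i\le m$, while $p_M/p_1\to0$. Since Gaussians with distinct means are linearly independent, {\bf(D)} follows. Strong positivity and separability fail. So does {\bf(A)} if some $\mu_i$ is a convex combination $\sum_{\ell\ne i}\lambda_\ell\mu_\ell$, because then $p_i\propto\prod_\ell p_\ell^{\lambda_\ell}\le\sum_\ell\lambda_\ell p_\ell$.

Condition {\bf(C)} is weaker again. Let $P_1,P_2,P_3$ be uniform on $\{-1,0\}$, $\{0,1\}$ and $\{-1,1\}$, and let $\kappa$ be Gaussian. If $P_3+S_v\ge0$, then $v_1+v_2\ge0$, so by symmetry $\ip{P_3}{S_v}=(v_1+v_2)\ip{P_3}{P_1}\ge0$. Hence {\bf(C)} holds, while $v=(1,-1)$ violates {\bf(D)} and {\bf(U)}. The anomaly-free region is a single point, so even the rank requirement of weak positivity fails. There is no contradiction with \citet{garg22}: competing decompositions with the same anomaly-free region exist, but they violate {\bf(C)}.

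\subsection{Strongly Consistent CPE with an Unobserved Class}

Let $\sD$ be the family of dyadic cubes $\prod_j[a_j2^{-k},(a_j+1)2^{-k})$, with $a\in\mathbb Z^d$ and $k\ge0$. A finite signed measure that is nonnegative on every dyadic cube inside an open set is nonnegative on all Borel subsets of that set. Indeed, open sets are countable disjoint unions of such cubes, and finite Borel measures are regular.

Let $\Phat_i$ be the empirical distributions and $\Ghat_w:=\Phat_0-\sum_iw_i\Phat_i$. For $\delta\in(0,1]$, put
\[
\eps=\eps(n,\delta):=3\sqrt{\frac{\log(3M/\delta)}{n}},\qquad
\Khat:=\{w\in W:\Ghat_w(A)\ge-2\eps\text{ for all }A\in\sD\}.
\]
The set $\Khat$ is compact and convex, and contains $0$. Our estimator is
\begin{equation}
\label{eqn:est}
\pihat\in\operatorname*{arg\,min}_{w\in\Khat}\|\Ghat_w\|,
\end{equation}
where we take the minimizer of least Euclidean norm. To state a rate, define
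\[
\gamma:=\min_{\|v\|_1=1}\ \max\Big\{\ip{P_M}{S_v},\ \sup_{A\in\sD:\,P_M(A)=0}\big(-S_v(A)\big)\Big\}.
\]
The function being minimized is continuous. For a positive kernel, it follows that $\gamma>0$ whenever there is an open $P_M$-null set on which $S_v\ge0$, $v\ne0$, forces $S_v$ to be a nonzero nonnegative measure. This covers {\bf(B)}, and also separability by an open set.

\begin{prop}
\label{prop:cpe}
Let $\kappa$ be any kernel.
\begin{enumerate}
\item[(a)] Take $\delta=n^{-2}$. If $\|G_w\|$ has a unique minimizer $w^*$ over $K$, then $\pihat\to w^*$ almost surely.
\item[(b)] Under {\bf(C)}, for every $\pi\in W$, the unique minimizer is $w^*=\pi$.
\item[(c)] If $\gamma>0$, then for every $\pi$ and $\delta$, $\|\pihat-\pi\|_1\le4\eps(n,\delta)/\gamma$ with probability at least $1-\delta$.
\end{enumerate}
\end{prop}

In particular, the decomposition of Proposition~\ref{prop:canon} is estimated consistently for every $P_0$. This result and all later ones are proved in the appendix.

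\section{Anomaly Rejection}

\subsection{A Condition That Cannot Be Weakened}
\label{sec:rule}

Let $(\sF_k)_{k\ge1}$ be sets of classifiers, and let $V_k\in[1,\infty)$ bound the VC dimension of $\{\{f\ne\ell\}:f\in\sF_k\}$ for every label $\ell$. Given a $W$-valued estimate $\pihat$, define
\[
\Rhat(f):=\Phat_0(f\ne M)+\sum_{i=1}^m\pihat_i\big[\Phat_i(f\ne i)-\Phat_i(f\ne M)\big].
\]
Let $\fhat_k$ minimize $\Rhat$ over $\sF_k$ to within $\tau_k>0$, where $\tau_k\to0$, and put $\fhat:=\fhat_{k(\nb)}$. Finally, let
\[
\zeta_k:=\max_{0\le i\le m}\ \max_{1\le\ell\le M}\ \sup_{f\in\sF_k}|\Phat_i(f\ne\ell)-P_i(f\ne\ell)| .
\]

\begin{prop}
\label{prop:erm}
For any $W$-valued $\pihat$,
\[
R(\fhat_k)-\inf_{f\in\sF_k}R(f)\le2\|\pihat-\pi\|_1+6\zeta_k+\tau_k .
\]
With probability at least $1-\delta$, $\zeta_k\le c_0\sqrt{V_k/n}+\sqrt{\log(M^2/\delta)/(2n)}$, where $c_0$ is an absolute constant. If the $\sF_k$ are nested and $V_{k(\nb)}/n\to0$, then $\zeta_{k(\nb)}\to0$ almost surely.
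\end{prop}

Call the sieve \emph{admissible} if $\inf_{f\in\sF_k}R(f)\to R^*$ for every joint distribution of instance and label, and if $k(\nb)\to\infty$ and $V_{k(\nb)}/n\to0$ as $n\to\infty$. Every sieve allowed by \citet{sanderson14} is admissible. A \emph{tuple} is a choice $T=(P_1,\ldots,P_M)$, and a \emph{problem} is a pair $(T,\pi)$. Here is our main result.

\begin{thm}
\label{thm:main}
\begin{enumerate}
\item[(a)] Let $\kappa$ be any kernel, let the sieve be admissible, and let $\pihat$ be given by \eqref{eqn:est} with $\delta=n^{-2}$. If {\bf(C)} holds, then $R(\fhat)\to R^*$ in probability for every $\pi\in W$. If the $\sF_k$ are nested, the convergence is almost sure.
\item[(b)] Let $\kappa$ be definite, and let $T$ be any tuple violating {\bf(C)}. There exist a tuple $T'$, which either equals $T$ or satisfies {\bf(C)}, proportions $\pi,\pi'$ giving all $M$ classes positive weight, and $c>0$ with the following property. Every rule, at all sample sizes, has expected excess risk at least $c$ on one of the problems $(T,\pi)$ and $(T',\pi')$.
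\end{enumerate}
\end{thm}

Thus, for a Gaussian kernel, {\bf(C)} is weaker than {\bf(A)}, and no rule is consistent under any strictly weaker condition on the class-conditional distributions. We also obtain a rate.

\begin{cor}
\label{cor:rate}
Suppose $\gamma>0$, and compute $\pihat$ with parameter $\delta$. For every $\pi$ and $k$, with probability at least $1-2\delta$,
\[
R(\fhat_k)-\inf_{f\in\sF_k}R(f)\le\frac{24}{\gamma}\sqrt{\frac{\log(3M/\delta)}n}+6c_0\sqrt{\frac{V_k}n}+6\sqrt{\frac{\log(M^2/\delta)}{2n}}+\tau_k .
\]
The order $1/(\gamma\sqrt n)$ cannot be improved in general. For $M=3$, a Gaussian kernel and $0<\gamma_0\le1/12$, every rule has expected excess risk at least $c_1\min\{1,1/(\gamma_0\sqrt{n_0})\}$ on some three-point problem with $\gamma\ge\gamma_0$. Here $c_1>0$ is an absolute constant.
\end{cor}

\subsection{Consistency under General Assumptions}
\label{sec:general}

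We next ask which other hypotheses could take the place of {\bf(A)}.

\begin{defn}
An \emph{assumption} is any set $\sH$ of tuples. A rule or estimator is consistent \emph{under} $\sH$ if it is consistent for all $T\in\sH$ and $\pi\in W$. The assumption is \emph{learnable} if some rule is consistent under it. It is \emph{maximal} if it is learnable and no strictly larger assumption is.
\end{defn}

A Bayes classifier usually does not determine $\pi$, so one might hope to classify consistently under assumptions too weak for CPE. This never happens.

\begin{thm}
\label{thm:equiv}
For any assumption $\sH$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sH$ is learnable.
\item[(ii)] Some estimator of $\pi$ is consistent under $\sH$.
\item[(iii)] Some rule and some estimator of $\pi$ are strongly consistent under $\sH$.
\end{enumerate}
\end{thm}

No densities or regularity of $\sH$ are needed here. Under an integrability condition like that of \citet{dembo94}, classical arguments turn the theorem into a criterion that makes no reference to sampling. Call $z=(P_0,\ldots,P_m)$ the \emph{observable} of a problem, and give the set $\sZ$ of observables arising under $\sH$ the topology of weak convergence.

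\begin{cor}
\label{cor:baire}
Suppose that, for some probability measure $\mu$, every distribution occurring in $\sH$ has a $\mu$-density in $\bigcup_{p>1}L^p(\mu)$. Then $\sH$ is learnable if and only if there are continuous functions $g_k:\sZ\to[0,1]^m$ such that $g_k(z)\to\pi$ for every problem $(T,\pi)$ with $T\in\sH$. The ``if'' part holds without densities.
\end{cor}

Finally we describe the maximal assumptions. Call $\sH$ \emph{complete} if, for every linearly independent tuple $(P_1,\ldots,P_m,N)$, it contains a tuple $(P_1,\ldots,P_m,aN+S_v)$ with $a>0$ and $v\in\reals^m$. The obvious way to complete {\bf(U)} is to break ties, for instance lexicographically.
\begin{description}
\item[(L)] If $v\ne0$ and $P_M+S_v\ge0$, then the first nonzero entry of $(\sum_iv_i,v_1,\ldots,v_m)$ is positive.
\end{description}

\begin{thm}
\label{thm:ties}
\begin{enumerate}
\item[(a)] A learnable assumption is maximal if and only if it is complete.
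\item[(b)] For $M\ge3$, no complete assumption containing {\bf(U)} is learnable. Hence {\bf(U)}, although learnable, is contained in no maximal assumption.
\item[(c)] For $M\ge3$, the observable determines $\pi$ under {\bf(L)}, yet {\bf(L)} is not learnable.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} therefore cannot be reached by refining the maximum-mass criterion.

\section{Implementation}

The estimator \eqref{eqn:est} is a finite convex program. A cube containing no data imposes no constraint. Two dyadic cubes are nested or disjoint, so $\sD$ cuts out at most $2N-1$ nonempty subsets of the $N=\sum_in_i$ observations. Thus \eqref{eqn:est} is a convex quadratic program in $m$ variables with at most $2N+m$ linear constraints, in any dimension. Its objective is formed from the inner products $\ip{\Phat_i}{\Phat_j}$. The cost of minimizing $\Rhat$ depends on the sieve. The estimator built for Theorem~\ref{thm:equiv} is only a theoretical device, and we report no experiments.

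\section{Conclusion}

Selecting the nonnegative residual of least norm extends the canonical binary decomposition to any number of observed classes. It gives a strongly consistent anomaly rejection rule under a condition that cannot be weakened. Beyond this condition, consistent anomaly rejection is possible exactly when consistent CPE is. When {\bf(D)} holds, all positive kernels recover the true proportions. When it fails, the choice of kernel is a modeling decision.

\section*{Appendix}
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Proposition \ref{prop:cpe}}
\label{app:cpe}

\begin{lem}
\label{lem:dev}
Let $\Phat$ be the empirical distribution of $N$ iid draws from $P$. With probability at least $1-\delta/M$, both $\sup_{A\in\sD}|\Phat(A)-P(A)|$ and $\|\Phat-P\|$ are at most $\eps(N,\delta)$.
\end{lem}
\begin{proof}
Put $L=\log(3M/\delta)>1$. Number the unit cubes by integers, and number the children of each cube $0,\ldots,2^d-1$. Map $x$ to $j+\sum_{k\ge1}e_k(2^d+1)^{-k}$, where $j$ is the number of its unit cube and $e_k$ is the number of the child containing it at level $k$. Every dyadic cube is the preimage of an interval under this map.

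By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart90}, an empirical distribution function has uniform error above $s$ with probability at most $2e^{-2Ns^2}$. With $s=\eps(N,\delta)/2$, the first bound fails with probability at most $2e^{-L}$.

Next, $\E\|\Phat-P\|^2\le1/N$, and changing one observation changes $\|\Phat-P\|$ by at most $2/N$. By the bounded differences inequality, $\|\Phat-P\|\le(1+\sqrt{2L})/\sqrt N\le\eps(N,\delta)$ except with probability $e^{-L}$.
\end{proof}

Let $E_\nb$ be the event that both deviations are at most $\eps=\eps(n,\delta)$ for all $M$ samples. Since $n_i\geq n$, it has probability at least $1-\delta$. On $E_\nb$ we have $|\Ghat_w(A)-G_w(A)|\le2\eps$ and $\|\Ghat_w-G_w\|\le2\eps$ for all $w\in W$ and $A\in\sD$. Therefore
\begin{equation}
\label{eqn:good}
K\subseteq\Khat,\qquad
G_w(A)\ge-4\eps\ \ (w\in\Khat,\ A\in\sD),\qquad
\|G_{\pihat}\|\le\min_{w\in K}\|G_w\|+4\eps .
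\end{equation}

(a) Apply Lemma~\ref{lem:dev} with $\delta=N^{-2}$, and the Borel--Cantelli lemma, to each sample separately. Almost surely, the deviations of sample $i$ are at most $\eps(n_i,n_i^{-2})$ for all large $n_i$. The function $N\mapsto\eps(N,N^{-2})$ decreases to zero for $N\ge2$. Hence, almost surely, $E_\nb$ holds for all $\nb$ with $n$ large.

By \eqref{eqn:good}, any limit $w$ of points of $\Khat$ as $n\to\infty$ has $G_w\ge0$ on $\sD$, and so lies in $K$. Every limit point of $\pihat$ also minimizes $\|G_w\|$ over $K$, and so equals $w^*$. Compactness of $W$ gives the claim.

(b) Let $w\in K$ with $v:=\pi-w\ne0$, so that $G_w=\pi_MP_M+S_v\ge0$. If $\pi_M>0$, then {\bf(C)} applied to $v/\pi_M$ gives $\|G_w\|>\|G_\pi\|$. If $\pi_M=0$, then $S_v\ge0$, and {\bf(C)} gives $\|G_w\|=\|S_v\|\ge\|P_M+S_v\|-\|P_M\|>0=\|G_\pi\|$.

(c) Work on $E_\nb$ and put $v=\pi-\pihat$. If $A\in\sD$ and $P_M(A)=0$, then $S_v(A)=G_{\pihat}(A)\ge-4\eps$. By Cauchy--Schwarz and \eqref{eqn:good},
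\[
\pi_M\|P_M\|^2+\ip{P_M}{S_v}=\ip{P_M}{G_{\pihat}}\le\|P_M\|\big(\pi_M\|P_M\|+4\eps\big),
\]
so $\ip{P_M}{S_v}\le4\eps$. By homogeneity, $\gamma\|v\|_1\le4\eps$. \qed

\section{Proof of Proposition \ref{prop:erm}}

Removing the hats from the definition of $\Rhat(f)$ gives $R(f)$. The bracketed differences lie in $[-1,1]$ and $\sum_i\pihat_i\le1$. Hence $|\Rhat-R|\le\|\pihat-\pi\|_1+3\zeta_k$ on $\sF_k$, which gives the first claim.

For sets of VC dimension at most $V\geq1$ and a sample of size $N$, the expected uniform deviation is at most $c_0\sqrt{V/N}$ \citep[Thm.~8.3.23]{vershynin18}. By bounded differences, the deviation exceeds this bound by more than $s$ with probability at most $e^{-2Ns^2}$. A union bound over the $M^2$ pairs $(i,\ell)$ gives the second claim.

For the third, fix a rational $\eta>0$ and let $\mathcal G_N=\bigcup\{\sF_k:V_k\le\eta N\}$. By nesting, the VC dimensions associated with $\mathcal G_N$ are at most $\eta N$. Take $s=\sqrt\eta$ and apply Borel--Cantelli. Almost surely, for all $i,\ell$ and all large $n_i$, the deviation of sample $i$ over $\mathcal G_{n_i}$ is at most $(c_0+1)\sqrt\eta$. For large $n$ we have $\sF_{k(\nb)}\subseteq\mathcal G_{n_i}$ for every $i$. Now let $\eta\to0$. \qed

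\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Part (a) follows from Propositions~\ref{prop:cpe}(a,b) and \ref{prop:erm}. Part (b) rests on the fact that a suitable label shift makes any two decompositions disagree about the Bayes classifier. Vector inequalities are coordinatewise. For $s>0$ in $\reals^m$ and a finite measure $G\ge0$, define
\[
r_{s,G}(f):=\sum_{i=1}^ms_iP_i(f\ne i)+G(f\ne M),\qquad e_{s,G}(f):=r_{s,G}(f)-\inf_{f'}r_{s,G}(f').
\]

\begin{lem}
\label{lem:shift}
Let $G,G'\ge0$ be finite measures, and let $w\ne w'$ in $\reals^m$ satisfy $S_w+G=S_{w'}+G'$. There exist $t\in\mathbb Q^m$ and $\Delta>0$ such that $t+w>0$, $t+w'>0$, and
\[
e_{t+w,G}(f)+e_{t+w',G'}(f)\ge\Delta\qquad\text{for every classifier }f .
\]
\end{lem}
\begin{proof}
Put $v=w'-w$. Choose finite nonnegative densities $p_i,g,g'$ with respect to $\lambda=G+G'+\sum_{i=1}^mP_i$ such that $g-g'=\sum_iv_ip_i$ everywhere. Call $t\in\reals^m$ allowed if $t+w>0$ and $t+w'>0$. For such $t$, set
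\[
a_i=(t_i+w_i)p_i,\quad b_i=a_i+v_ip_i\quad(i\le m),\qquad a_M=g,\quad b_M=g' .
\]
The sum of the two excess risks is at least $\int\psi_t\,d\lambda$, where
\[
\psi_t:=\max_\ell a_\ell+\max_\ell b_\ell-\max_\ell(a_\ell+b_\ell)\ge0 .
\]
We have $\psi_t(x)>0$ exactly when $a(x)$ and $b(x)$ have no common maximizing index.

The set $Y$ of points at which some $v_ip_i$ is nonzero has $\lambda(Y)>0$. Fix $x\in Y$ and let $I=\{i\le m:p_i(x)>0\}$. We find an allowed $t$ with $\psi_t(x)>0$.

Suppose first that $v_ip_i>v_jp_j$ at $x$ for some $i,j\in I$. Fix allowed values of the other coordinates, and take $t_i,t_j$ large with $a_j-a_i=(v_ip_i-v_jp_j)/2$. Then $b_i-b_j$ has the same positive value. So $j$ is the unique maximizer of $a$, and $i$ is that of $b$.

Otherwise $v_ip_i(x)=c\ne0$ for all $i\in I$. Exchanging the two decompositions if necessary, assume $c>0$. Then $g=g'+|I|c\ge c$. Choose $t_i$ for $i\in I$ so that $a_i=g-c/2>0$. This is allowed because $v_i>0$. For the other $i\le m$, any allowed value gives $a_i=b_i=0$. Now $M$ is the unique maximizer of $a$, but it does not maximize $b$, since $b_i=g+c/2>g'$ for $i\in I$.

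The allowed set is open and $\psi_t(x)$ is continuous in $t$, so $t$ may be taken rational. Thus $Y$ is covered by the countably many sets $\{\psi_t>0\}$ with $t$ rational and allowed. One of them has positive measure, and we take $\Delta=\int\psi_t\,d\lambda$.
\end{proof}

Say that tuples $T$ and $T'$ \emph{conflict} if they have the same observed classes and $P'_M=aP_M+S_v$ for some $a>0$ and $v\ne0$. In that case apply Lemma~\ref{lem:shift} to $S_v+aP_M=P'_M$, with $w=v$ and $w'=0$, and divide by the common total mass $c_t=1+\sum_it_i$. We obtain problems $(T,\pi)$ and $(T',\pi')$ with positive proportions and the same observable. Their excess risks sum to at least $\Delta/c_t$ for every classifier. The data have the same law in both, so every rule has expected excess risk at least $\Delta/(2c_t)$ on one of them. It remains to find a suitable $T'$ conflicting with $T$.

If $T$ is linearly dependent, then $bP_M+S_u=0$ for some real $b$ and some $u\ne0$. For small $s>0$, the identity $P_M=(1+sb)P_M+S_{su}$ shows that $T$ conflicts with itself.

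If $T$ is linearly independent, then $\|P_M+S_v\|^2$ is a strictly convex quadratic in $v$, because $\kappa$ is definite. It has a unique minimizer $v^*$ on the nonempty closed convex set $\{v:P_M+S_v\ge0\}$. Since {\bf(C)} fails, $v^*\ne0$. By independence, $P_M+S_{v^*}$ has total mass $b>0$. Let $T'$ have the same observed classes and $P'_M=(P_M+S_{v^*})/b$, so that $T'$ conflicts with $T$. If $u\ne0$ and $P'_M+S_u\ge0$, then $v^*+bu$ is feasible and differs from $v^*$, whence $\|P'_M+S_u\|>\|P'_M\|$. So $T'$ satisfies {\bf(C)}. \qed

\section{Proof of Corollary \ref{cor:rate}}

The upper bound combines Propositions~\ref{prop:cpe}(c) and \ref{prop:erm}.

For the lower bound, put $\theta=3\gamma_0\le1/4$ and choose $x_2=-x_1$ with $\kappa(x_1,0)=1/2$. Let $P_3$ be the point mass at $0$. Let $P_1$ give masses $(\frac12+\theta,\frac12-\theta)$ to $(x_1,x_2)$, and let $P_2$ give the reversed masses.

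Fix $\|v\|_1=1$, put $u_j=S_v(\{x_j\})$, and let $\eta=\max\{(u_1+u_2)/2,-u_1,-u_2\}\geq0$. This is at most the maximum in the definition of $\gamma$. Since $u_1+u_2=v_1+v_2$ and $u_1-u_2=2\theta(v_1-v_2)$, we have $2\theta\le|u_1|+|u_2|\le6\eta$. Hence $\gamma\ge\gamma_0$.

Let $h=\frac18\min\{1,1/(\theta\sqrt{n_0})\}$, and consider $\pi^\pm=\frac12(\frac12-\theta\pm h,\ \frac12+\theta\mp h)$. At $x_1$, the weighted masses of classes $1$ and $2$ differ by $\pm h/2$. So the two excess risks of any classifier sum to at least $h/2$.

The test distributions give masses $\frac14-\theta^2\pm h\theta$, $\frac14+\theta^2\mp h\theta$ and $\frac12$ to $x_1$, $x_2$ and $0$. These all exceed $1/8$, so their $\chi^2$ divergence is at most $64h^2\theta^2\le1/n_0$. The two laws of the data thus have Kullback--Leibler divergence at most $1$. By Pinsker's inequality, the two expected excess risks sum to at least $(h/2)(1-2^{-1/2})$. \qed

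\section{Proof of Theorem \ref{thm:equiv}}

Let $f_1,f_2,\ldots$ enumerate the classifiers whose regions $\{f=i\}$, $i\le m$, are finite unions of dyadic cubes. For every classifier $f$ and finite measure $\lambda$, we have $\inf_k\lambda(f_k\ne f)=0$. So $\sF_k=\{f_1,\ldots,f_k\}$ with $k(\nb)=n$ and $V_k=1+\log_2k$ is a nested admissible sieve.

Estimators may be projected onto $W$. By Proposition~\ref{prop:erm}, a consistent estimator gives a consistent rule, and a strongly consistent estimator gives a strongly consistent rule. It therefore suffices to construct a strongly consistent estimator from a consistent rule. Write $\ghat_r$ for that rule at sample sizes $(r,\ldots,r)$. We use only the first $n\geq3$ observations of each sample.

\paragraph{Step 1: Bayes risks of candidate problems.}
Let $B(f)$ be the matrix with entries $B_{j\ell}(f)=P_j(f\ne\ell)$, for $0\le j\le m$ and $1\le\ell\le M$, and let $\widehat B(f)$ be its empirical version. For $t\in\reals^m$ and $w\in W$, define
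\[
\rho(t,w,B):=B_{0M}+\sum_{i=1}^m\big[(t_i+w_i)B_{ii}-w_iB_{iM}\big],
\]
\[
\rho^*(t,w):=\inf_f\rho(t,w,B(f)),\qquad
\widehat\rho_n(t,w):=\min_{k\le n}\rho(t,w,\widehat B(f_k)).
\]
If $w\in K$ and $t+w>0$, then $\rho(t,w,B(f))=r_{t+w,G_w}(f)$. The function $\rho$ is linear in $B$. When $B$ has entries in $[0,1]$, it is $1$-Lipschitz in $w$ for $\|\cdot\|_1$, and hence so are $\rho^*$ and $\widehat\rho_n$.

By Hoeffding's inequality, a union bound and Borel--Cantelli, $\widehat B(f_k)-B(f_k)\to0$ uniformly over $k\le n$, almost surely. With the approximation property of the $f_k$, this gives almost surely
\begin{equation}
\label{eqn:bayes}
\widehat\rho_n(t,w)\to\rho^*(t,w)\qquad\text{for all }t,w .
\end{equation}

\paragraph{Step 2: Simulated label shifts.}
Let $\sT$ be the set of $t\in\mathbb Q^m$ with $c_t:=1+\sum_it_i>0$. For $t\in\sT$, consider the signed measure
\[
P_0^t:=\frac{P_0+S_t}{c_t}=\sum_{a=0}^m\alpha_aP_a,\qquad\alpha:=\frac{(1,t_1,\ldots,t_m)}{c_t},
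\]
and the matrix
\[
B^{t,r}:=\int B(\ghat_r)\,d\big[(P_0^t)^{\otimes r}\otimes P_1^{\otimes r}\otimes\cdots\otimes P_m^{\otimes r}\big].
\]
If $t+\pi>0$, then $P_0^t$ is the test distribution of the true tuple with proportions $(t+\pi)/c_t$. Consistency of the rule and bounded convergence then give
\begin{equation}
\label{eqn:sim}
\rho(t,\pi,B^{t,r})\to\rho^*(t,\pi)\qquad\text{as }r\to\infty .
\end{equation}

We have no sample from $P_0^t$, but $B^{t,r}$ has an unbiased estimate. For $a\in\{0,\ldots,m\}^r$, let $\ghat^{\,a}$ be the rule trained on the unlabeled sample $X_1^{a_1},\ldots,X_r^{a_r}$ and the labeled samples $X^i_{r+1},\ldots,X^i_{2r}$, $1\le i\le m$. Expanding $(P_0^t)^{\otimes r}$ shows that
\[
\sum_{a\in\{0,\ldots,m\}^r}\alpha_{a_1}\cdots\alpha_{a_r}\,{\bf1}\{\ghat^{\,a}(X^j_{2r+1})\ne\ell\}
\]
has mean $B^{t,r}_{j\ell}$. Its absolute value is at most $\|\alpha\|_1^r$.

Take $r=r_n=\lceil\log\log n\rceil$, and let $\widetilde B^t_n$ average these statistics over $\lfloor n/(2r+1)\rfloor$ disjoint blocks of indices. For fixed $t$, $\|\alpha\|_1^{r_n}$ grows at most like a power of $\log n$. Hoeffding's inequality and Borel--Cantelli give, almost surely,
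\begin{equation}
\label{eqn:unbiased}
\widetilde B^t_n-B^{t,r_n}\to0\qquad\text{for all }t\in\sT .
\end{equation}

\paragraph{Step 3: The estimator.}
Fix positive weights $(\beta_t)_{t\in\sT}$ with finite sum, and define the continuous function
\[
L_n(w):=\sum_{t\in\sT}\beta_t\min\Big\{1,\ \min_i(t_i+w_i)_+,\ \big|\rho(t,w,\widetilde B_n^t)-\widehat\rho_n(t,w)\big|\Big\}.
\]
Let $\widetilde\pi_n$ be its lexicographically first minimizer over $\Khat$, computed with $\delta=n^{-2}$. By Appendix~\ref{app:cpe}, almost surely $\pi\in\Khat$ for large $n$ and all limit points of $\widetilde\pi_n$ lie in $K$. Fix an outcome for which this, \eqref{eqn:bayes} and \eqref{eqn:unbiased} hold.

A term of $L_n(\pi)$ vanishes unless $t+\pi>0$, in which case it tends to zero by \eqref{eqn:bayes}--\eqref{eqn:unbiased}. By dominated convergence $L_n(\pi)\to0$, and so $L_n(\widetilde\pi_n)\to0$.

Suppose that $\widetilde\pi_n\to w\ne\pi$ along a subsequence. Since $w\in K$, Lemma~\ref{lem:shift} applies to $S_\pi+G_\pi=S_w+G_w$ and yields $t$ and $\Delta$. From $t+\pi>0$ we get $c_t>\pi_M\ge0$, so $t\in\sT$ and $P_0^t$ is a probability distribution. We may therefore average the inequality of the lemma over the law of $\ghat_r$ under $P_0^t$:
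\[
\big[\rho(t,\pi,B^{t,r})-\rho^*(t,\pi)\big]+\big[\rho(t,w,B^{t,r})-\rho^*(t,w)\big]\ge\Delta .
\]
The first bracket tends to zero by \eqref{eqn:sim}. The entries of $B^{t,r}$ lie in $[0,1]$, so \eqref{eqn:bayes}, \eqref{eqn:unbiased} and the Lipschitz bounds give, along the subsequence,
\[
\liminf L_n(\widetilde\pi_n)\ge\beta_t\min\{1,\ \min_i(t_i+w_i),\ \Delta\}>0 .
\]
This contradiction proves that $\widetilde\pi_n\to\pi$. \qed

\section{Proof of Corollary \ref{cor:baire}}

By Theorem~\ref{thm:equiv} it suffices to consider consistent estimation of each coordinate $\pi_i$.

Let $\phi_n$ be a consistent $[0,1]$-valued estimator at sample sizes $(n,\ldots,n)$. Choose a continuous $[0,1]$-valued $\phi'_n$ within $e^{-n^2}$ of it in $L^1(\mu^{\otimes nM})$. Then $z\mapsto\E_z\phi_n'$ is weakly continuous. For fixed $z$, the densities $p_0,\ldots,p_m$ lie in a common $L^p(\mu)$ with $p>1$. If $q$ is the conjugate exponent, H\"older's inequality gives
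\[
|\E_z\phi_n-\E_z\phi_n'|\le e^{-n^2/q}\prod_{j=0}^m\|p_j\|_{L^p(\mu)}^n\to0 .
\]
Thus $\E_z\phi_n'\to\pi_i$.

Conversely, let $(h_s)_{s\geq1}$ be continuous $[0,1]$-valued functions that determine weak convergence, and put $\dist(z,z')=\sum_{j=0}^m\sum_s2^{-s}|\int h_s\,d(P_j-P'_j)|$. The empirical observable $\widehat z$ satisfies $\E\dist(\widehat z,z)\le M/\sqrt n$, so
\begin{equation}
\label{eqn:weak}
\Pr\big(\dist(\widehat z,z)<n^{-1/4}\big)\to1 .
\end{equation}
Let $U=\{z'\in\sZ:\dist(\widehat z,z')<n^{-1/4}\}$, and let $g_{k,i}$ be the $i$th coordinate of $g_k$. Let $\widehat k$ be the largest $k\le n$ for which $g_{k,i}$ oscillates by at most $1/k$ on $U$; the value $k=1$ always qualifies. Output $\sup_Ug_{\widehat k,i}$, or $0$ if $U$ is empty. This is measurable, since $U$ is open and the suprema may be taken over a countable dense subset of $\sZ$.

On the event in \eqref{eqn:weak}, $U$ contains $z$ and has diameter at most $2n^{-1/4}$. For each fixed $k$, continuity then gives $\widehat k\ge k$ for large $n$. The error is at most $1/k+\sup_{k'\ge k}|g_{k',i}(z)-\pi_i|$, which tends to zero as $k\to\infty$. \qed

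\section{Proof of Theorem \ref{thm:ties}}

\paragraph{Part (a).}
By Appendix~\ref{app:main}, a learnable $\sH$ contains no conflicting tuples. In particular, its tuples are linearly independent.

Let $\sH$ be complete and $T\notin\sH$. If $T$ is linearly dependent, it conflicts with itself. Otherwise $\sH$ contains a $T'$ with the same observed classes and $P_M'=aP_M+S_v$, $a>0$. Here $v\ne0$, since $v=0$ would force $T'=T$. So $\sH\cup\{T\}$ is not learnable.

Now let $\sH$ be learnable but not complete, with the linearly independent tuple $T$ as a witness. Then $T\notin\sH$. Let $z_T(w)$ be the observable of $(T,w)$. The map $z_T$ is continuous and injective on the compact set $W$.

Suppose $z_T(\pi)$ is also the observable of $(T',\pi')$ with $T'\in\sH$. By linear independence, $\pi_M$ and $\pi'_M$ are both zero or both positive, according to whether $P_0$ lies in the span of the observed classes. The choice of $T$ excludes the second case. So both are zero, and $\pi=\pi'$.

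Define an estimator as follows. If $\min_w\dist(\widehat z,z_T(w))<n^{-1/4}$, output a minimizing $w$. Otherwise use a consistent estimator for $\sH$, which exists by Theorem~\ref{thm:equiv}. By \eqref{eqn:weak}, with probability tending to one, the first branch is taken when $z\in z_T(W)$ and the second when $z\notin z_T(W)$. In the first case the output converges to $z_T^{-1}(z)=\pi$. So $\sH\cup\{T\}$ is learnable, and $\sH$ is not maximal.

\paragraph{Part (b).}
Label distinct points of $\sX$ by the integers and by $y_3,\ldots,y_m$. For integers $x\ne0$, put
\[
q(x)=2^{-|x|-1},\quad\theta_x=\sign(x)\,8^{1-|x|},\quad P_1(\{x\})=q(x)(1+\theta_x),\quad P_2(\{x\})=q(x)(1-\theta_x).
\]
For $3\le i\le m$, let $P_i$ be the point mass at $y_i$. Let $\Omega=\{-1,0,1\}^{\{2,3,\ldots\}}$, with the product topology. For $\omega\in\Omega$, define a measure $F_\omega$ on the integers by
\[
F_\omega(\{x\})=\begin{cases}q(x)(1+2|\theta_x|)&\text{if }|x|\ge2\text{ and }\omega_{|x|}=\sign(x),\\ 2q(x)&\text{for all other }x\ne0.\end{cases}
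\]
Choose $F_\omega(\{0\})\ge1$ so that the total mass is $3$. The map $\omega\mapsto F_\omega$ is continuous in total variation. For integers $t\ge0$, consider the test distribution
\[
P_0^{\omega,t}=\frac{F_\omega+t(P_1+\cdots+P_m)}{3+mt}.
\]

Let $\Omega_+$ and $\Omega_-$ consist of the finitely supported sequences whose last nonzero entry is $+1$ and $-1$, respectively. Both are dense in $\Omega$. Take $\omega\in\Omega_+$, with last nonzero index $J$, and put
\[
u=\frac{3\theta_J}{1+\theta_J}\le\frac13,\qquad G=F_\omega-uP_1-P_2 .
\]
Substitution shows that $G$ vanishes at $-1$ and $J$, and is positive at $0$ and $1$. At any other integer $x$,
\[
(uP_1+P_2)(\{x\})/q(x)\le1+|\theta_x|+6\theta_J .
\]
The right side is less than $2$. If $\omega_{|x|}=\sign(x)$, then $|x|<J$, and the right side is at most $1+2|\theta_x|$. Hence $G\ge0$.

Let $P_M$ be $G$ normalized, and suppose $P_M+S_v\ge0$. Evaluation at $-1$, $J$ and the $y_i$ gives $v_2\ge0$, $(1+\theta_J)v_1+(1-\theta_J)v_2\ge0$, and $v_i\ge0$ for $i\ge3$. Therefore
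\[
(1+\theta_J)\sum_iv_i=\big[(1+\theta_J)v_1+(1-\theta_J)v_2\big]+2\theta_Jv_2+(1+\theta_J)\sum_{i\ge3}v_i
\]
is positive unless $v=0$. So $P_0^{\omega,t}$ arises from a tuple satisfying {\bf(U)}, with
\[
\pi_2-\pi_1=\frac{1-u}{3+mt}>b_t:=\frac1{2(3+mt)} .
\]
By symmetry, the same holds for $\omega\in\Omega_-$ with $\pi_2-\pi_1<-b_t$.

Suppose that $\sH$ is complete and learnable, and contains {\bf(U)}. Theorem~\ref{thm:equiv} provides a consistent $W$-valued estimator $\widetilde\pi$. Let $g_{n,t}(\omega)$ be the expectation of $\widetilde\pi_2-\widetilde\pi_1$ under the observable $(P_0^{\omega,t},P_1,\ldots,P_m)$, with all sample sizes equal to $n$. This function is continuous in $\omega$. For all $N$ and $t$, the sets
\[
\bigcup_{n\ge N}\{g_{n,t}>b_t\}\supseteq\Omega_+,\qquad\bigcup_{n\ge N}\{g_{n,t}<-b_t\}\supseteq\Omega_-
\]
are therefore open and dense. By Baire's theorem some $\omega$ belongs to all of them. For this $\omega$, the sequence $(g_{n,t}(\omega))_n$ diverges for every $t$.

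The tuple $(P_1,\ldots,P_m,F_\omega/3)$ is linearly independent, since $P_1,\ldots,P_m$ are and only $F_\omega$ charges $0$. By completeness, $\sH$ contains a tuple with these observed classes and anomaly class $P_M'=aF_\omega+S_v$, $a>0$. Then
\[
(3+mt)P_0^{\omega,t}=a^{-1}P'_M+\sum_{i=1}^m(t-v_i/a)P_i ,
\]
and the coefficients are nonnegative for large $t$. For such $t$, consistency under $\sH$ forces $g_{n,t}(\omega)$ to converge, a contradiction. The second sentence of (b) now follows from (a) and from Theorem~\ref{thm:main}(a) with $\kappa\equiv1$.

\paragraph{Part (c).}
Suppose two problems satisfying {\bf(L)} have the same observable, with $v=\pi-\pi'\ne0$. Then $P_M+S_v\ge\pi_MP_M+S_v=\pi'_MP_M'\ge0$, and likewise $P_M'+S_{-v}\ge0$. The first nonzero entry of $(\sum_iv_i,v_1,\ldots,v_m)$ would be both positive and negative. So the observable determines $\pi$.

Let $(P_1,\ldots,P_m,N)$ be linearly independent. The set $\{v:N+S_v\ge0,\ \sum_iv_i\le0\}$ is closed and contains $0$. It is bounded, because on it $S_v$ has total variation at most $2$. So $(\sum_iv_i,v_1,\ldots,v_m)$ has a lexicographic minimizer $v^*$ on this set, and $v^*$ is also the minimizer over all $v$ with $N+S_v\ge0$. The measure $N+S_{v^*}$ is nonzero, and its normalization satisfies {\bf(L)}. Thus {\bf(L)} is complete. It contains {\bf(U)}, so by (b) it is not learnable. \qed

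\end{document}
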